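# Pricing Cloud Resources Under Competition: Stationary Equilibria With Finitely Many Prices and Positive Network Externalities Are PPAD-Complete

Claude

*Autonomous unpublished manuscript*

***Abstract*—A single cloud provider can exploit a positive network externality when learning its optimal price, because the externality makes its value function monotone. *Can competing providers learn their equilibrium prices efficiently?* We give a negative worst-case answer. Two identical providers serve $S$ users and choose prices from a fixed finite set. The only input is one nondecreasing externality function. We prove that finding stationary prices that form an $\epsilon$-equilibrium in every state is PPAD-complete, for a constant $\epsilon>0$. For sufficiently small discount factors, this holds for every smooth, symmetric, strictly log-concave and efficiently computable demand curve with two suitable prices, and for linear demand with suitable arbitrarily fine price grids. For every discount factor, it holds for linear demand, two prices and a fixed i.i.d. demand shock. In the shock-free, small-discount setting, we also show that $\widetilde\Theta(\sqrt S)$ simulator samples are necessary and sufficient when computation is unlimited, and that there are markets in which the value function of every equilibrium rises and falls $\Omega(\sqrt S)$ times.**

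***Index Terms*—Cloud resources pricing, Markov perfect equilibrium, network externality, PPAD, reinforcement learning (RL).**

## I. Introduction

Cloud users are drawn to platforms that other users have chosen, so a price affects future demand as well as current revenue. Xie and Lui [1] modeled this effect for one provider. They proved that the optimal Q function is monotone in resource usage and built this property into their VpQ-learning algorithm. They left the extension to price competition open.

There are reasons to expect such an extension. With two providers the state is a single number, the market share. Each provider's demand increases with its own share and decreases with its own price, and the game played in one time slot is easy to solve. General stochastic games are intractable [2]–[5], but the proofs choose rewards and transitions freely, which a pricing model does not permit. This leaves two questions. *Does the structure of a network market make its equilibrium prices tractable? How much transaction data is needed to infer them?*

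We answer both for a standard duopoly with finitely many prices. Our contributions are as follows.

1) We prove that computing an approximate stationary Markov perfect equilibrium is PPAD-complete at constant accuracy, for small discount factors. The providers are identical, and only a monotone externality function varies between instances. The demand curve and price set must satisfy a condition on the one-slot game, which we verify for examples that include logit and linear demand.
2) We extend the result to every discount factor in a two-price market with linear demand and a fixed i.i.d. shock. In both settings, no RL method finds an equilibrium in polynomial time unless all of PPAD has randomized polynomial-time algorithms.
3) For markets without shocks, we give an algorithm that infers an equilibrium from $\widetilde O(\sqrt S)$ simulator samples. In the setting of 1), we prove an unconditional $\Omega(\sqrt S)$ lower bound.
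4) In that setting, we construct markets in which every equilibrium value function oscillates $\Omega(\sqrt S)$ times. Thus the monotonicity on which value projection relies can fail under competition, whichever equilibrium is selected.

Section II reviews earlier work, and Section III defines the market. Sections IV and V treat computation and learning, respectively. Section VI concludes. All proofs are in the Appendix.

## II. Related Work

Dynamic price competition with network effects was studied by Doganoglu [6], Mitchell and Skrzypacz [7], and Cabral [8]. As in [6] and [7], our users respond to the previous period's market shares, although our population and price set are finite. Equilibria of dynamic oligopolies are commonly computed by the method of Pakes and McGuire [9], and Besanko *et al.* [10] exhibited equilibria that this method cannot compute. Our obstruction applies to all algorithms and to finding any one equilibrium.

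RL has been applied to competing cloud providers [11], [12] and to markets with congestion [13]. Monotone value functions have been used to accelerate single-agent learning [1], [14]. These works do not determine the complexity of equilibrium under positive externalities.

The closest results concern general stochastic games. Deng *et al.* [2] proved PPAD-completeness of approximate Markov perfect equilibrium. Daskalakis, Golowich, and Zhang [3] and Jin, Muthukumar, and Sidford [4] proved hardness for turn-based games. The result of [3] holds for two players at constant discount and accuracy, and Hansen and Nie [5] gave a simpler proof. From this line we take the idea of encoding a bit in one player's choice and reading it through another player's continuation value. The new difficulty is that our payoffs and dynamics are fixed by the market, so the whole circuit must be encoded in one monotone function.

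We reduce from the Pure-Circuit problem of Deligkas *et al.* [15]. Our monotone wiring adapts two known ideas: subdividing edges to obtain few order-preserving layers [16], and sorting suffixes as in the Burrows–Wheeler transform [17].

## III. System Model

### A. Providers, Users, and States

Two providers serve $S$ users, each of whom rents one unit of resource for one time slot at a time. The state $s\in\{0,\dots,S\}$ is the number of users of provider 1. In each slot, the providers simultaneously post prices $a=(a_1,a_2)$ from a finite set $\widetilde{\mathcal A}$ of positive rationals. The *index* of provider 1 is

$$y=\theta(s)-a_1+a_2,$$

and that of provider 2 is $-y$. Here $\theta(s)$ is the advantage that provider 1 derives from its installed base.

**Assumption 1:** The externality $\theta$ is nondecreasing, $\theta(S-s)=-\theta(s)$, and $|\theta|\le\Theta$.

Thus $\theta(s)=b(s)-b(S-s)$ for a nondecreasing network benefit $b$ common to both providers.

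After the prices are posted, a common shock $\xi$ is drawn, independently across slots. The market is *shock-free* if $\xi=0$. Each user then independently chooses provider 1 with probability $F(y+\xi)$, and provider 2 otherwise. The next state $s'$ therefore has the binomial distribution $B(S,F(y+\xi))$. The revenues per user are $a_1s'/S$ and $a_2(1-s'/S)$.

**Assumption 2:** On a compact symmetric interval containing all possible values of $y+\xi$, the function $F$ is continuously differentiable, $F'>0$, $0<F<1$, and $F(-y)=1-F(y)$. It can be evaluated to inverse-polynomial accuracy in polynomial time.

Both assumptions hold throughout. If the rival's price is held constant, a provider faces rewards and transitions that are monotone in its own usage, as in [1]. Unlike [1], we have no separate renewal probability and no binding capacity.

### B. Policies and Equilibria

A stationary policy $\pi_i$ assigns a distribution over prices to each state. Let $v_i^\pi(s)$ be provider $i$'s expected discounted revenue under $\pi=(\pi_1,\pi_2)$, with discount factor $\delta\in(0,1)$.

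**Definition 1:** A stationary pair $\pi$ is an *$\epsilon$-Markov perfect equilibrium* ($\epsilon$-MPE) if, from every initial state, neither provider can gain more than $\epsilon$ by switching to any other policy.

An exact equilibrium always exists [18]. We treat $\widetilde{\mathcal A},F,\Theta,\delta,\epsilon$ and the law of $\xi$ as fixed. An *instance* is the table $\theta(0),\dots,\theta(S)$ of rational numbers.

### C. The One-Slot Game

The *one-slot game at $t$* has payoffs

$$u_1(t,a)=a_1F(t-a_1+a_2),\qquad u_2(t,a)=a_2F(-t+a_1-a_2).$$

**Definition 2:** The pair $(\widetilde{\mathcal A},F)$ has a *switching point* $c\in(1/2,1)$ if $\widetilde{\mathcal A}$ contains prices $L$ and $H=L+1$ with the following properties.

1) For each $t\in[c,2-c)$, in every pure or mixed Nash equilibrium of the one-slot game at $t$, provider 1's only best response is $H$. Provider 2's set of best responses is $\{L,H\}$ if $t=c$, and $\{L\}$ if $t>c$.
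2) The function $g(t)\triangleq LF(1-t)-HF(-t)$ satisfies $g'(c)>0$.

At a switching point, the disadvantaged provider becomes willing to undercut. The requirement $H-L=1$ only fixes the unit of money.

**Lemma 1:** Let $\Theta\ge2$. A switching point exists in each of the following cases.

1) $F$ is strictly log-concave, $\widetilde{\mathcal A}=\{L,L+1\}$, and
$$\frac{F(1/2)}{F(-1/2)}<\frac{L+1}{L}<\frac{F(0)}{F(-1)}.$$
2) $F(y)=1/2+y/K$, where $K\ge16$ is rational and $K/2$ has fractional part in $(1/2,1)$, and $\widetilde{\mathcal A}$ consists of all integers within $K/8$ of $K/2$.

Case 1) gives an interval of values of $L$ for every strictly log-concave $F$. One example is logit demand $F(y)=1/(1+e^{-y})$ with prices $\{4/3,7/3\}$. In case 2), the grid extends 25% to either side of the static competitive price $K/2$, and its relative spacing $2/K$ can be arbitrarily small.

## IV. Equilibrium Pricing & Intractability

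We first state the main theorems and then describe the two steps of the reduction.

### A. Complexity of Equilibrium Prices

**Theorem 1:** Consider a shock-free market with $\Theta=2$ and a switching point. There is $\delta_0>0$, depending only on $(\widetilde{\mathcal A},F)$, such that for every rational $\delta\in(0,\delta_0]$, finding an $\epsilon$-MPE with $\epsilon=\delta^6$ is PPAD-complete.

Theorem 1 says that this duopoly is as hard as finding a Nash equilibrium of an arbitrary bimatrix game. The accuracy does not shrink with $S$. Stationarity is essential, since finite-horizon equilibria can be computed by backward induction.

**Theorem 2:** Let $F(y)=1/2+y/800$, $\widetilde{\mathcal A}=\{399.25,\,400.25\}$, and $\Theta=50$. Let $\xi$ equal $0$ with probability $\rho$, and otherwise be uniform on $[-200,-100]\cup[100,200]$. There are absolute rational constants $\rho,\kappa>0$ such that for every rational $\delta\in(0,1)$, finding an $\epsilon$-MPE with $\epsilon=\kappa\delta^6$ is PPAD-complete.

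Theorem 2 shows that hardness can persist for arbitrarily patient providers.

### B. Circuits With Monotone Wiring

A monotone externality can connect states only through monotone maps. We therefore use the following intermediate problem, with a fixed tolerance $\eta\in(0,1/2)$. Call a number *zero* if it is at most $\eta$, *one* if it is at least $1-\eta$, and *pure* in either case.

**Problem 1:** Given nonincreasing maps $P,N:\{0,\dots,n\}\to\{0,\dots,n\}$, find $x^1,x^2\in[0,1]^{n+1}$ such that the following hold for $i=1,2$ and $0<u<n$.

1) $x^i_0$ is zero and $x^i_n$ is one.
2) If $x^{3-i}_{P(u)}$ is one and $x^{3-i}_{N(u)}$ is zero, then $x^i_u$ is one.
3) If $x^{3-i}_{P(u)}\le1/2$ or $x^{3-i}_{N(u)}\ge1/2$, then $x^i_u$ is zero.

**Lemma 2:** Problem 1 is PPAD-hard.

Each node $u$ computes "$P(u)$ and not $N(u)$." Lemma 2 shows that two monotone maps suffice to wire an arbitrary circuit from this one gate.

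### C. From Circuits to Externalities

For $\beta\in(0,1/2)$ and functions $V_1,V_2$ on the states, define

$$W_i(y)\triangleq\mathbb E\big[V_i(B(S,F(y)))\big],$$
$$Q_i(s,a)\triangleq u_i(\theta(s),a)+\beta W_i(\theta(s)-a_1+a_2).$$

A policy in an argument of $Q_i$ denotes averaging over its prices at $s$. We call $(\pi,V)$ a *$\beta$-solution* if, for all $s$, $i$, and $a_i$,

$$|V_i(s)-Q_i(s,\pi)|\le\beta^6,\qquad Q_i(s,a_i,\pi_{3-i})\le Q_i(s,\pi)+\beta^6.\tag{1}$$

**Lemma 3:** Suppose that $\Theta\ge2$ and a switching point exists. There are $\beta_0,C>0$, depending only on $(\widetilde{\mathcal A},F)$, with the following property. Fix a rational $\beta\in(0,\beta_0]$. Given $P,N$ as in Problem 1 and $S\ge Cn^2\beta^{-14}$, one can construct an externality with $|\theta|\le2$ such that the policy $\pi$ of any $\beta$-solution can be decoded into a solution of Problem 1 with $\eta=\beta^2$. Construction and decoding take polynomial time. Moreover:

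1) The decoding does not depend on $P$ or $N$.
2) Changing $P(u)$ changes $\theta$ only on a set $D_u$, and the sets $D_u$ are pairwise disjoint.
3) The conclusion persists if $\theta$ is modified where $s/S\ge F(2)$ or $s/S\le F(-2)$.

In the construction, the approximate market share determines which provider is nearly indifferent between $L$ and $H$. The finer digits of the share identify a node $u$. Posting $H$ leads to node $P(u)$, and posting $L$ leads to node $N(u)$. The provider prefers the route on which its rival will not undercut, and this preference implements the gate.

## V. Inferring Equilibrium Prices

Now let $\theta$ be unknown and all other parameters known. A *sample* is obtained by choosing a state and two prices and observing the next state. We allow a learner to control both providers, so our lower bounds also cover independent learners and learning along a trajectory.

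### A. Limits on Computation

**Corollary 1:** Consider the setting of Theorem 1 or 2. Unless every problem in PPAD has a randomized polynomial-time algorithm, no learner with running time polynomial in $S$ outputs an $\epsilon$-MPE with probability at least $2/3$ on every instance.

### B. The Number of Samples

Monotonicity of $\theta$ does reduce the amount of data needed. Let $\phi=\min F'$. To *estimate* a state $s$, take $m$ samples at $s$ with equal prices, average the values $s'/S$, clip the result to $[F(-\Theta),F(\Theta)]$, and apply $F^{-1}$ to obtain $\hat\theta(s)$.

**Algorithm 1** Equilibrium Inference by Bisection

**Require:** Resolution $\alpha$ and failure probability $p$.

1. Set $m=\lceil\ln(2(S+1)/p)/(2S\phi^2\alpha^2)\rceil$. Estimate $0$ and $S$, and start with the interval $[0,S]$.
2. While some current interval $[l,r]$ has $r-l\ge2$ and $\hat\theta(r)-\hat\theta(l)>3\alpha$, estimate $\lfloor(l+r)/2\rfloor$ and split the interval there.
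3. In the interior of each final interval $[l,r]$, set $\hat\theta=\hat\theta(l)$.
4. Return an $(\epsilon/2)$-MPE of the market with externality $\hat\theta$, found by exhaustive search.

**Theorem 3:** Consider any shock-free market, any $\delta,\epsilon,p\in(0,1)$, and $S\ge2$. Let $\alpha=\kappa'(1-\delta)^2\epsilon/\sqrt S$ for a small enough $\kappa'>0$. With probability at least $1-p$, Algorithm 1 returns an $\epsilon$-MPE using

$$O\!\left(\frac{\sqrt S\,\log S\,\log(S/p)}{(1-\delta)^6\epsilon^3}\right)$$

samples. The constants depend only on $\widetilde{\mathcal A}$, $F$, and $\Theta$.

**Theorem 4:** In the setting of Theorem 1, the following hold for all large $S$.

1) Every learner that outputs an $\epsilon$-MPE with probability at least $2/3$ on every instance uses $\Omega(\sqrt S)$ samples in the worst case.
2) There is an instance such that, for every $\epsilon$-MPE $\pi$, the function $v_1^\pi$ alternately rises and falls by at least a positive constant along an increasing sequence of $\Omega(\sqrt S)$ states.

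Theorems 3 and 4 determine the dependence of the sample complexity on $S$ up to logarithmic factors. Part 2) also shows that monotone estimates cannot approximate any equilibrium value function of that instance.

## VI. Conclusion

We showed that positive network externalities do not make competitive pricing tractable. One monotone function suffices to encode any PPAD problem in the stationary prices of two identical providers. In the shock-free, small-discount setting, about $\sqrt S$ samples are necessary and sufficient to determine an approximate equilibrium, but computing one is PPAD-complete.

These are worst-case results. The constants are small and not optimized, the hard externalities are irregular at fine scales, and equilibrium is required in every state. The results do not cover continuous prices, concave network benefits, or hardness for patient providers in a shock-free market.

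## Appendix: Proofs

We use the following standard perturbation bound. Suppose that two markets have the same prices and that their transition laws differ by at most $\zeta$ in total variation. Their expected one-slot revenues then differ by $O(\zeta)$. Subtracting the Bellman equations shows that the values of any stationary pair differ by $O(\zeta/(1-\delta)^2)$. Since a best response to a stationary policy can be taken stationary,

$$\text{an }\epsilon\text{-MPE of one market is an }\big(\epsilon+O(\zeta/(1-\delta)^2)\big)\text{-MPE of the other.}\tag{2}$$

### A. Proof of Lemma 1

*Case 1).* The ratio $F(y+1)/F(y)$ is strictly decreasing. By hypothesis, it equals $H/L$ at $y=-c$ for some $c\in(1/2,1)$. A provider whose index at price $H$ is $y$ therefore prefers $H$ if $y>-c$, prefers $L$ if $y<-c$, and is indifferent at equality.

For $t\ge c$, provider 1's index at $H$ is at least $t-1>-c$, so $H$ is strictly dominant. Against $H$, provider 2's index at $H$ is $-t$, which gives the required best responses. Finally, strict log-concavity gives

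$$g'(c)=HF(-c)\left[\frac{F'(-c)}{F(-c)}-\frac{F'(1-c)}{F(1-c)}\right]>0.\tag{3}$$

*Case 2).* Put $L=\lfloor K/2\rfloor$, $c=K/2-L$, and $a_i=L+k_i$. The payoffs are concave quadratics in the provider's own price. Thus the best responses are the feasible integers nearest to

$$q_1=(c+t+\mathbb Ek_2)/2,\qquad q_2=(c-t+\mathbb Ek_1)/2.$$

Fix $t\in[c,2-c)$ and an equilibrium. Let $\bar k$ and $\underline k$ be the largest and smallest integers in the union of the supports. If $\bar k\ge2$, then $\bar k-1/2\le(c+t+\bar k)/2$, so $\bar k<3$. If $\underline k\le-1$, then $\underline k+1/2\ge(c-t+\underline k)/2$, so $\underline k>-2$. Both supports therefore lie in $\{-1,0,1,2\}$.

It follows that $q_2\le1$, hence $k_2\le1$, and hence $q_1<3/2$. In the other direction, $q_1>0$, so $k_1\ge0$. Then $q_2>c-1>-1/2$, so $k_2\ge0$ and $q_1\ge c>1/2$. Thus $k_1=1$ is the only best response, and $q_2=(c-t+1)/2\in(0,1/2]$, with $q_2=1/2$ exactly when $t=c$. Formula (3) applies again because $F$ is strictly log-concave. ∎

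### B. Proof of Lemma 2

A Pure-Circuit instance has $M$ variables, each of which is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two kinds of gates.

- **NOR** has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [15].

*Nodes.* We use words in the letters $\mathsf i$ (invert), $\mathsf g$ (gate), and $\mathsf c$ (copy). Choose an odd $\ell=O(\log M)$ and distinct addresses $A_j\in\{\mathsf i,\mathsf c\}^\ell$ for the variables. Let

$$E^+=(\mathsf{ci})^{(\ell+3)/2},\qquad E^-=(\mathsf{ic})^{(\ell+3)/2}.$$

Variable $j$ receives the word $\mathsf gA_j$ and two *wires*

$$p_j=E^+A_j\,e\,f\,\mathsf gA_{j'},\qquad n_j=E^-A_j\,e'f\,\mathsf gA_{j''},$$

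where $e,e',f\in\{\mathsf i,\mathsf c\}$. The *parity* of a wire is the parity of the number of letters $\mathsf i$ before its $\mathsf g$. We set it by choosing $e$ or $e'$, as follows.

- If $j$ is the output of a NOR gate, then $j',j''$ are its inputs and $f=\mathsf c$. We make $p_j$ odd and $n_j$ even.
- If $j$ is an output of a PURIFY gate, then $j'=j''$ is its input. We take $f=\mathsf c$ for one output and $f=\mathsf i$ for the other. We make $p_j$ even and $n_j$ odd.

The nodes are the words $\mathsf gA_j$ and all suffixes of wires that contain $\mathsf g$. There are $O(M\log M)$ of them. Each has one $\mathsf g$, followed by exactly $\ell$ letters, so none is a proper prefix of another.

Compare two nodes at their first differing position, using $\mathsf i<\mathsf g<\mathsf c$ at odd positions and the reverse order at even positions. Deleting a common first letter reverses the comparison. Number the nodes $1,\dots,n-1$ in this order, and add the nodes $0$ and $n$. Define the maps as follows, where the columns are in increasing order.

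| Node | $0$ | $\mathsf iw$ | $\mathsf gA_j$ | $\mathsf cw$ | $n$ |
|---|---|---|---|---|---|
| $P$ | $n$ | $n$ | $p_j$ | $w$ | $0$ |
| $N$ | $n$ | $w$ | $n_j$ | $0$ | $0$ |

*Monotonicity.* Both maps are nonincreasing within each column. For the middle column, this holds because $A_j$ starts at an even position in $\mathsf gA_j$ and at the odd position $\ell+4$ in its wires.

It remains to check that $w<p_j$ whenever $\mathsf cw$ is a node, and that $w>n_j$ whenever $\mathsf iw$ is a node. Suppose that $\mathsf cw$ is a node and $w$ begins with $E^+$. Then $\mathsf cw$ begins with $\mathsf{cc}$. The words $E^\pm$ have no equal adjacent letters, so $w$ starts after the prefix $E^\pm$ of its wire. It therefore has at most $\ell+2$ letters before $\mathsf g$, contradicting $|E^+|=\ell+3$.

Hence $w$ does not begin with $E^+$. Since $E^+$ has the largest letter in every position, $w<p_j$. The other comparison is symmetric.

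*Decoding.* Given a solution of Problem 1, read a word's value from $x^1$ if an even number of letters precede its $\mathsf g$, and from $x^2$ otherwise. A wire has $2\ell+5$ such letters. Every word and its input words are thus read from opposite vectors, so the rules of Problem 1 apply to these values. In particular:

- $\mathsf cw$ is one if $w$ is one, and is zero if $w$ has value at most $1/2$.
- $\mathsf iw$ is one if $w$ is zero, and is zero if $w$ has value at least $1/2$.

Assign $0$ or $1$ to variable $j$ if $\mathsf gA_j$ is zero or one, respectively, and assign $\bot$ otherwise. An even wire copies a pure source, and an odd wire inverts it.

Consider a NOR gate. If both inputs are $0$, then $p_j$ is one and $n_j$ is zero, so the output is $1$. If either input is $1$, then $p_j$ is zero or $n_j$ is one, so the output is $0$.

Consider a PURIFY gate. A pure input is reproduced at both outputs. For an arbitrary input, at least one of $\mathsf{cg}A_{j'}$ and $\mathsf{ig}A_{j'}$ is zero. Both wires of the corresponding output are then pure, and so is that output. ∎

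### C. Proof of Lemma 3

In this proof, implicit constants depend only on $(\widetilde{\mathcal A},F)$, and $\beta$ is sufficiently small.

*Step 1: Construction.* Fix a rational $z\in(0,(1-c)/3]$, and put

$$\Gamma=H[F(c)-F(c-1)]>0,\qquad G_0(t)=HF(t)+\beta HF(2z),$$
$$k(t)=\beta[HF(z)-LF(-2z)]-\beta^2LF(z)+(\beta^2-\beta^3)G_0(t).$$

We have $g(c)=0$, $g'(c)>0$, and $k=O(\beta)$. The intermediate value theorem therefore gives a rational $c^*=c+O(\beta)$ with

$$g(c^*)+k(c^*)=-\tfrac34\Gamma\beta^3+O(\beta^4).\tag{4}$$

Let $h=\beta^4/n$, and choose a rational $d\in[\beta^{3/2},2\beta^{3/2}]$. Set

$$t_0=c^*-d,\qquad t_u=c^*+uh\quad(0<u<n),\qquad t_n=c^*+d.$$

For each $u\in\{0,\dots,n\}$, we introduce four indices, called *anchors*, and give each a *type*.

| Role | Anchor | Type |
|---|---|---|
| Gate | $z+uh$ | $t_u$ |
| Relay | $2z-uh$ | $1-z-uh$ |
| Relay | $1-t_u$ | $1+z+N(u)h$ |
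| Relay | $t_u$ | $1+2z-P(u)h$ |

For each anchor $y$ of type $t$, add the mirror anchor $-y$ of type $-t$.

The type is a nondecreasing function of the anchor. Within a row, this follows from the formulas and the monotonicity of $P$ and $N$. Between rows, it follows because, up to $O(\beta)$, the anchors are $z<2z<1-c<c$ and the types are $c<1-z<1+z<1+2z$.

Distinct anchors are at least $h$ apart. Put $r=\phi h/4$, and let the *cell* of anchor $y$ be $\{s:|s/S-F(y)|\le r\}$. Compute each $F(y)$ to within $r/2$. For $s>S/2$, let $\theta(s)$ be the type of the positive anchor whose computed value is nearest to $s/S$, breaking ties downward. Extend $\theta$ by antisymmetry.

This externality satisfies Assumption 1, has $|\theta|\le2$, and equals the anchor's type on every cell. Statement 2) holds with $D_u$ the set of states assigned to the anchors $\pm t_u$. The rest of the proof uses $\theta$ only on cells, which gives statement 3).

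By Chebyshev's inequality, for a suitable $C$, the variable $B(S,F(y))$ misses the cell of anchor $y$ with probability at most

$$1/(4Sr^2)\le\beta^6.\tag{5}$$

Now fix a $\beta$-solution. Let $x^2_u$ be the probability that provider 2 posts $L$ in a state drawn from $B(S,F(z+uh))$. Let $x^1_u$ be the probability that provider 1 posts $L$ in a state drawn from $B(S,F(-z-uh))$. This decoding satisfies statement 1). Approximations in $[0,1]$ with error $\beta^6$ serve equally well below and can be computed in polynomial time.

We verify the rules of Problem 1 for $x^2$. The rules for $x^1$ follow by exchanging the providers and replacing $s$ with $S-s$.

*Step 2: Forced prices.* By (1), $|V_i|=O(1)$. In the cell of a positive anchor, the game $Q(s,\cdot)$ is therefore within $O(\beta)$ of the one-slot game at one of

$$c,\quad1-z,\quad1+z,\quad1+2z,$$

all of which lie in $[c,2-c)$. Hence $\pi(s)$ is an $O(\beta)$-Nash equilibrium of that one-slot game.

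The equilibrium sets of these four games are compact. On them, every price not listed as a best response in Definition 2 is worse than a best response by at least some $\gamma>0$. By compactness again, the $O(\beta)$-Nash equilibria approach these sets uniformly as $\beta\to0$. Thus, for small $\beta$, every unlisted price is worse by at least $\gamma/2$ in $Q(s,\cdot)$ against the rival's policy. By (1), unlisted prices have total probability $O(\beta^6)$.

Consequently, except with probability $O(\beta^6)$, the prices in a positive relay cell are $(H,L)$, and those in a positive gate cell are $(H,L)$ or $(H,H)$. The mirror statements hold in negative cells. Together with (1) and (5), this gives, for every positive relay anchor $y$ of type $t$,

$$\begin{aligned}W_2(y)&=LF(1-t)+\beta W_2(t-1)+O(\beta^6),\\ W_2(-y)&=HF(t-1)+\beta W_2(1-t)+O(\beta^6).\end{aligned}\tag{6}$$

*Step 3: The value of a mirror gate.* Let $G(v)=W_2(-z-vh)$. In the cell of $-z-vh$, provider 2 posts $H$ except with probability $O(\beta^6)$. If provider 1 also posts $H$, then (6) gives

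$$Q_2=HF(t_v)+\beta W_2(-t_v)=G_0(c^*)+O(\beta^{3/2}).$$

If provider 1 posts $L$, then

$$Q_2=HF(c-1)+O(\beta)=G_0(c^*)-\Gamma+O(\beta).$$

Averaging over prices and states yields

$$G(v)=G_0(c^*)-\Gamma_vx^1_v+O(\beta^{3/2}),\qquad\Gamma_v=\Gamma+O(\beta).\tag{7}$$

*Step 4: The decision at a gate.* In every state of the cell of $z+uh$, provider 2's advantage from posting $L$ rather than $H$, against $H$, is

$$\Delta_u=g(t_u)+\beta[W_2(t_u-1)-W_2(t_u)].$$

Apply (6) once from $t_u-1$ and twice from $t_u$. The table gives

$$\begin{aligned}W_2(t_u-1)&=HF(z)+\beta G(N(u))+O(\beta^4),\\ W_2(t_u)&=LF(-2z)+\beta LF(z)+\beta^2G(P(u))+O(\beta^4).\end{aligned}$$

Substituting (7) and (4), we obtain

$$\Delta_u=g(t_u)-g(c^*)+\Gamma\beta^3\big(x^1_{P(u)}-\tfrac34\big)-\Gamma_{N(u)}\beta^2x^1_{N(u)}+O(\beta^{7/2}).\tag{8}$$

For $0<u<n$, we have $g(t_u)-g(c^*)=O(\beta^4)$. Equation (8) then has two consequences.

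- If $x^1_{P(u)}\ge1-\beta^2$ and $x^1_{N(u)}\le\beta^2$, then $\Delta_u\ge\Gamma\beta^3/5$.
- If $x^1_{P(u)}\le1/2$ or $x^1_{N(u)}\ge1/2$, then $\Delta_u\le-\Gamma\beta^3/5$.

For $u\in\{0,n\}$, the difference $g(t_u)-g(c^*)$ has order $\beta^{3/2}$ and dominates the remaining $O(\beta^2)$ terms. Hence $\Delta_0\le-\Gamma\beta^3/5$ and $\Delta_n\ge\Gamma\beta^3/5$.

Replacing $H$ by provider 1's actual policy changes the advantage by $O(\beta^6)$. In each of these cases, (1) therefore bounds the probability of the worse price by $O(\beta^3)$. By Step 2 and (5), $x^2_u$ is within $O(\beta^3)\le\beta^2$ of the value that Problem 1 requires. ∎

### D. Proofs of Theorems 1 and 2 and Corollary 1

Finding an approximate MPE of a finite discounted stochastic game with rational data is in PPAD [2]. By (2), we may round the transition probabilities to rationals. This proves membership in both theorems.

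*Hardness in Theorem 1.* Take $\delta_0=\beta_0$ and $\beta=\delta$. If $\pi$ is a $\delta^6$-MPE, then $(\pi,v^\pi)$ satisfies (1), because a provider may deviate for a single slot. Apply Lemmas 2 and 3.

*Hardness in Theorem 2.* Here

$$HF(y)-LF(y+1)=(y+3/4)/800,\tag{9}$$

so case 1) of Lemma 1 applies with $c=3/4$. Choose a rational $\rho\in(0,\min\{\beta_0,1/800\}]$, and put $\beta=\delta\rho$. Construct $\theta$ by Lemma 3, and change it to $\pm50$ on the regions

$$R^+=\{s:s/S\ge F(2)\},\qquad R^-=\{s:s/S\le F(-2)\}.$$

Assumption 1 still holds.

Let $\pi$ be an $\epsilon$-MPE with $\epsilon\le1/10$. Form $W_i$ from $v^\pi_i$, and let $U_i(y)=\mathbb E[W_i(y+\xi)\mid\xi\ne0]$. Since $F$ is linear and $\mathbb E\xi=0$, the value of posting prices $a$ and then following $\pi$ is

$$\bar Q_i(s,a)=u_i(\theta(s),a)+\beta W_i(y)+\delta(1-\rho)U_i(y).$$

We show that $U_i$ is nearly constant. Let $\omega$ be $2\epsilon$ plus the largest oscillation (maximum minus minimum) of either $v_i^\pi$ on either region $R^\pm$. Take $S$ large enough in terms of $\delta$ and $\epsilon$. Chebyshev's inequality then shows that $W_i$ has oscillation at most $\omega$ on $y\ge3$ and on $y\le-3$. Every index has $|y|\le51$, so a nonzero shock carries it into the range with the sign of the shock. Hence

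$$|U_i(y)-U_i(y')|\le\omega|y-y'|/100.\tag{10}$$

All states in one region have the same function $\bar Q_i(s,\cdot)$, and their indices have absolute value in $[49,51]$. Across price pairs, this function varies by at most $3+(\rho+2/100)\omega$. Since $v_i^\pi(s)$ is an average of its values,

$$\omega\le2\epsilon+3+(\rho+2/100)\omega.$$

This gives $\omega\le4$.

In these regions, changing one's own price therefore changes the continuation terms by at most $4(\rho+1/100)\le36/800$. By (9), it changes the immediate revenue by at least $49/800$, in a direction that does not depend on the rival's price. Each provider thus has a strictly dominant price, which it posts with probability $1-O(\epsilon)$. It follows that $\omega=O(\epsilon)$, and (10) gives $U_i(y)=U_i(0)+O(\epsilon)$, with absolute constants.

Put $k_i=\delta(1-\rho)U_i(0)/(1-\beta)$ and $V_i=v_i^\pi-k_i$. The function $Q_i$ formed from $V_i$ equals $\bar Q_i-k_i+O(\epsilon)$. Thus $(\pi,V)$ is a $\beta$-solution when $\epsilon$ is a small enough constant times $\beta^6=\rho^6\delta^6$. Lemmas 2 and 3 complete the proof.

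*Corollary 1.* Given $\theta$, one can simulate polynomially many samples in polynomial time, with total variation error at most $1/10$. A successful learner would therefore solve Pure-Circuit with probability greater than $1/2$. The answer can be checked, so repetition amplifies this probability. ∎

### E. Proof of Theorem 3

Imagine drawing the $m$ samples for every state in advance. Each estimate averages $mS$ independent user decisions. By Hoeffding's inequality and a union bound, all estimates have error at most $\alpha$ with probability at least $1-p$. Assume this event.

The function $\theta$ increases by more than $\alpha$ across every interval that is split. Intervals of the same depth have disjoint interiors, so at most $2\Theta/\alpha$ are split at each depth. The algorithm therefore takes $O(m\alpha^{-1}\log S)$ samples, which is the stated bound.

Monotonicity and the stopping rule give $|\hat\theta-\theta|\le4\alpha$ everywhere. Moreover,

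$$\mathrm{KL}\big(B(S,q)\,\|\,B(S,q')\big)\le\frac{S(q-q')^2}{q'(1-q')}.$$

By Assumption 2 and Pinsker's inequality, the true and estimated transition laws differ by $O(\alpha\sqrt S)$ in total variation. Now apply (2). ∎

### F. Proof of Theorem 4

Take $\beta=\delta$. Choose the largest $k$ for which $n=2^{k+1}$ satisfies $S\ge Cn^2\beta^{-14}$, so that $n=\Omega(\sqrt S)$. Use all words $w\mathsf g$ with $w\in\{\mathsf i,\mathsf c\}^*$ and $|w|\le k$. Order and wire them as in Appendix B, with $P(\mathsf g)=n$ and $N(\mathsf g)=0$. Both maps are nonincreasing. In every solution, $w\mathsf g$ is one in both vectors if $w$ contains an even number of letters $\mathsf i$, and is zero otherwise. Call the market given by Lemma 3 the *base market*.

*Part 1).* For each $w$ of length $k-1$, form an alternative market by changing $P(\mathsf cw\mathsf g)$ from $w\mathsf g$ to $w\mathsf{ig}$. The map $P$ remains nonincreasing. Indeed, comparisons of either target with the targets of the other copy nodes are decided within the first $k-1$ letters.

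This change reverses the forced value of $\mathsf cw\mathsf g$. By statement 1) of Lemma 3, no policy pair is an $\epsilon$-MPE of both the base market and this alternative. By statement 2), the $2^{k-1}$ alternatives differ from the base market on disjoint sets of states.

Suppose that a learner always takes fewer than $2^{k-1}/3$ samples. For some alternative, its probability of sampling a changed state when run on the base market is less than $1/3$. Its output laws on the two markets then differ by less than $1/3$ in total variation. It cannot succeed with probability at least $2/3$ on both.

*Part 2).* For each $w$ of length $k-1$, the nodes $w\mathsf g$ and $w\mathsf{ig}$ are adjacent and have opposite values. The sequence $x^2_u$ of the base market therefore switches between zero and one at least $2^{k-1}$ times.

By (5), the cell of $z+uh$ contains a state $s_u$ at which $\pi_2(L\mid s_u)$ is within $O(\beta^2)$ of the forced value $0$ or $1$. By Step 2 of Appendix C,

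$$v_1^\pi(s_u)=HF(c)-\Gamma\,\pi_2(L\mid s_u)+O(\beta).$$

For small enough $\beta_0$, each switch changes this value by at least $\Gamma/2$, and successive switches have opposite signs. ∎
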